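\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clipped Hebbian couplings reach the Shannon limit\\ in strongly diluted or noisy modern Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random patterns an unrestricted decoder can read out of a network of $N$ spins whose $n$-spin Hebbian couplings are clipped to $\pm1$ and then multiplied by independent noise. Let $C$ be the Shannon capacity of one noisy coupling and let $K_*=C\binom Nn/N$. For $n\ge3$ and $1\ll K\ll N^{n-1}$, we prove that $K$ patterns can be recovered from the couplings with overlap tending to $1$ if $K\le(1-\epsilon)K_*$, and only with vanishing overlap if $K\ge(1+\epsilon)K_*$. This locates the threshold whenever $N^{1-n}\ll C\ll1$. Under pure dilution in this range, every surviving one-bit coupling stores a full bit. For odd $K$ with $(\log N)^3\le K\le N^{1/7}$, recovery below the threshold is free of errors, up to signs and one extra pattern, the product of the stored ones. For $n=2$ and $1\ll K\ll N$, the Shannon limit is not attained.
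\end{abstract}

\section{Introduction}

A Hopfield network stores spin configurations in its couplings, usually by the Hebb rule~\cite{hopfield}. With interactions among $n$ of the $N$ spins, the number of patterns that its dynamics can retrieve grows as $N^{n-1}$~\cite{baldi,krotov}. Little is lost when the couplings are made crude. For $n=2$, keeping only their signs reduces the capacity for one-step retrieval by a factor $2/\pi$~\cite{mceliece}. Agliari and De Marzo studied additive noise for larger $n$~\cite{agliari}. Bhattacharjee and Martin~\cite{bm} estimated the one-step accuracy for clipped, deleted and noisy $n$-spin couplings and found the same factor $2/\pi$. They also observed that a clipped network needs fewer bits of memory than an unclipped one for the same task.

This raises the question of how efficient such a network can be. There are two possible sources of loss: the learning rule, which superposes all patterns and discards everything but a sign, and the dynamics used to read the patterns out. To separate them, one treats storage as a communication channel and allows any decoder; see~\cite{fan} for a recent account of this viewpoint. Goldt et al.~\cite{goldt} analyzed Bayesian reconstruction of a bounded number of patterns from noisy pairwise couplings.

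With many patterns this is a tensor factorization problem of growing rank. Rigorous formulas for the mutual information are known under Gaussian noise for tensors of fixed rank~\cite{lesieur,morsi} and for matrices of slowly growing rank~\cite{bkr}. For one-bit observations there are error bounds without sharp constants~\cite{gpy}, and for unclipped tensors of order $3$ and $4$ there are subexponential algorithms at ranks approaching $N^{n-1}$~\cite{beyond}. The closest work is that of Cavaliere et al.~\cite{cavaliere}, whose framework for sparsely sampled tensors includes Ising priors and sign outputs. They use the non-rigorous replica and cavity methods, with $N$ larger than every power of the rank.

Here we prove that for $n\ge3$ the clipped Hebb rule loses nothing, provided that $1\ll K\ll N^{n-1}$. For every law of the multiplicative noise, the patterns can be recovered up to the load at which Shannon's bound forbids recovery under \emph{any} rule for setting one-bit couplings. Above that load no pattern overlap survives on average, so the transition is of the all-or-nothing kind known from sparse estimation~\cite{nwz}. In a narrower range of $K$ we show that all patterns are retrieved without a single error up to the same load. Sourlas's spin-glass codes reach the Shannon limit as the interaction order diverges~\cite{sourlas}. With clipping, order three suffices, while order two does not. Our decoders use exhaustive computation, and we make no claim that the Hopfield dynamics achieves these loads.

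Section~\ref{model} defines the network and section~\ref{results} states the results. Section~\ref{proof} derives the threshold and section~\ref{outlook} discusses its consequences. The appendices contain two technical lemmas, the proof of perfect retrieval, and the case $n=2$.

\section{Definition of the clipped network with synaptic noise}\label{model}

The array $\xi=(\xi_i^\mu)$ is uniform on $\{\pm1\}^{N\times K}$. Its columns $\xi^\mu$ are the patterns, and its rows are written $\xi_i\in\{\pm1\}^K$. Products of vectors are entrywise, and $\xi_e=\prod_{i\in e}\xi_i$ for a set $e$ of spins. For each of the $M=\binom Nn$ sets $e$ of size $n$, let
\begin{equation}
S_e=\frac1{\sqrt K}\sum_{\mu=1}^K\xi^\mu_e,\qquad \sigma_e=\sgn S_e,\qquad J_e=P_e\sigma_e,
\end{equation}
with $\sgn0=1$. These are the Hebbian, clipped and noisy couplings. The energy of a state $s$ is $-\sum_eJ_e\prod_{i\in e}s_i$. The $P_e$ are i.i.d.\ real variables, independent of $\xi$. Their law is known to the decoder, is otherwise arbitrary, and may depend on $N$.

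Entropies are in bits, $h$ is the binary entropy, and $\avg$ is an arithmetic mean. Put
\[
\iota(x)=1-h\Big(\frac{1-x}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .
\]
Let $\theta=\E(\sgn P\mid |P|)$, with $\theta=0$ when $P=0$. The capacity of one coupling is $C=\E\iota(\theta)$. If couplings are retained with probability $p$ and then flipped with probability $q$, then $C=p(1-h(q))$. Symmetric noise added after clipping is also of this form; noise added before clipping is not. For a random sign $\sigma$ with mean $y$, the series gives
\begin{equation}\label{onebit}
I(\sigma;P\sigma)=\E[\iota(\theta)-\iota(\theta y)]\ge C(1-y^2).
\end{equation}

\section{Retrieval and capacity}\label{results}

A decoder maps $J$ to $K$ states $\zeta^1,\dots,\zeta^K$. The couplings carry no labels, so we define its accuracy by
\[
m=\frac1K\sum_\mu\max_\nu\frac{|\ip{\xi^\mu}{\zeta^\nu}|}N .
\]
Suppose a cue is made by flipping each spin of $\xi^\mu$ with fixed probability $\delta<1/2$, as in~\cite{bm}. The state $\pm\zeta^\nu$ nearest to the cue then has expected overlap $\E m+o(1)$ with the pattern, on average over $\mu$.

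Fano's inequality gives
\begin{equation}\label{fano}
H(\xi\mid J)\le K\log_2(2K)+NK\,h\big((1-\E m)/2\big).
\end{equation}
Also $I(\xi;J)\le CM$, however the signs $\sigma_e$ are computed from $\xi$. Hence accuracy tending to $1$ requires $K\le(1+o(1))K_*$, where
\begin{equation}
K_*=\frac CN\binom Nn .
\end{equation}
Below, $n$ and $\epsilon>0$ are fixed and $N\to\infty$.

\begin{theorem}\label{main}
Let $n\ge3$, $K\to\infty$ and $K=o(N^{n-1})$. For any sequence of noise laws:
\begin{enumerate}
\item[(i)] $I(\xi;J)=\min(NK,CM)-o(NK)$.
\item[(ii)] If $K\le(1-\epsilon)K_*$, a sample from the posterior law of $\xi$ given $J$ has $\E m\to1$.
\item[(iii)] If $K\ge(1+\epsilon)K_*$, every decoder has $\E m\to0$.
\end{enumerate}
\end{theorem}

Perfect retrieval meets an algebraic obstacle. Let $K$ be odd, $\xi^0=\xi^1\cdots\xi^K$ and $\varepsilon_0=(-1)^{(K-1)/2}$. The term $\xi^1_e$ affects $\sigma_e$ only when the other terms sum to zero, and then $\xi_e^1=\varepsilon_0\xi^0_e$. If $n$ is odd or $K\equiv1\pmod4$, a pattern can therefore be exchanged for $\varepsilon_0\xi^0$ without changing any coupling. (The appearance of products of patterns in clipped couplings goes back to van Hemmen and K\"uhn~\cite{vhk}.) In the following range this is the only ambiguity besides order and signs.

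\begin{theorem}\label{exact}
Let $n\ge3$, let $K$ be odd with $(\log N)^3\le K\le N^{1/7}$, and suppose $K\le(1-\epsilon)K_*$. There is a decoder that outputs exactly the set $\{\pm\xi^0,\pm\xi^1,\dots,\pm\xi^K\}$ with probability tending to $1$. In particular, with probability tending to $1$, all $K$ patterns are retrieved without error from cues with any fixed $\delta<1/2$.
\end{theorem}

\begin{theorem}\label{pair}
Let $n=2$, $K\to\infty$ and $K=o(N)$. If $K\ge K_*/1.001$, then $H(\xi\mid J)\ge NK/2000$ for large $N$, so no decoder has $\E m\to1$.
\end{theorem}

\section{Derivation of the retrieval accuracy and capacity}\label{proof}

We now prove Theorem~\ref{main}. Error terms are uniform in the noise law and in the other distributions that appear. We replace the couplings by a set of simpler observations that are no more informative, and then bound the entropy that those leave behind.

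\subsection{Reduction to Gaussian noise}

Define vectors of mean square norm $1$:
\[
\Psi_0=\frac{(\sigma_e)_e}{\sqrt M},\qquad \Psi_1=\frac{(S_e)_e}{\sqrt M},\qquad
\Psi_k=\frac1N\bigoplus_{i,j=1}^N\Big(\frac{\xi_i\xi_j}{\sqrt K}\Big)^{\otimes k}\quad(k\ge2).
\]
To \emph{observe $\Psi$ at strength $b$} is to observe $\sqrt{2bNK\ln2}\,\Psi+Z$, where $Z$ is an independent standard Gaussian vector. By the I--MMSE identity~\cite{gsv}, also in the presence of other data,
\begin{equation}\label{immse}
\partial_b I(\xi;\text{data})=NK\big(1-\E\|\E(\Psi\mid\text{data})\|^2\big).
\end{equation}

\begin{proposition}\label{gauss}
Let $a,b\ge0$ and $a+2b\le1$. Observing $\Psi_0$ at strength $a$ and $\Psi_2$ at strength $b$ gives at least $(a+b-o(1))NK$ bits of information about $\xi$.
\end{proposition}

If $aNK\le CM$, the same bound holds with $J$ in place of the observation of $\Psi_0$. Indeed, condition on all data except coordinate $e$, and let $y$ be the conditional mean of $\sigma_e$. The Gaussian coordinate adds at most $(aNK/M)(1-y^2)$ bits. By~\eqref{onebit}, $J_e$ adds at least this much. So we may exchange the coordinates one at a time; this is the usual comparison with a more capable channel. Taking $a=\min(1,K_*/K)$ and $b=0$ proves part (i). The next two subsections prove the proposition.

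\subsection{Separating the Hebbian part of the clipped couplings}

Define weights $w_k\ge0$, which vanish for even $k$ and sum to $1$, by
\[
\frac2\pi\arcsin x=\sum_{k\ge1}w_kx^k .
\]
Thus $w_1=2/\pi$. Put $\Gamma(x)=\sum_{k\ge3}w_kx^k$, $g(y)=\sgn y-\sqrt{w_1}\,y$ and $g_e=g(S_e)$.

A \emph{pair} $(\xi,\xi')$ consists of two uniform arrays with arbitrary dependence. It is \emph{exchangeable} if its law is invariant under permutations of the spins. Primed quantities are computed from $\xi'$. Our main example is the truth together with a posterior sample. Let
\[
\tau_i=\xi_i\xi_i',\qquad R_{ij}=\frac{\ip{\tau_i}{\tau_j}}K,\qquad q_{\mu\nu}=\frac{\ip{\xi^\mu}{\xi'^\nu}}N,
\]
so that $\ip{\Psi_k}{\Psi_k'}=\avg_{i,j}R_{ij}^k$ for $k\ge2$.

Let $\mathcal O$ be the event that distinct patterns within $\xi$, and within $\xi'$, have overlaps at most $N^{-1/3}$ in absolute value. Its probability tends to $1$. With $\omega=1/\log K$, set
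\[
Q_{\mu\nu}=(1-\omega)\,q_{\mu\nu}\,\mathbf 1\{|q_{\mu\nu}|>\omega\}\,\mathbf 1_{\mathcal O}.
\]
On $\mathcal O$, the squared overlaps of any state with $r$ patterns of one array sum to at most $1+rN^{-1/3}$. So for large $N$, each row and column of $Q$ has at most $2/\omega^2$ nonzero entries and Euclidean norm at most $1$. Consequently $\|Q\|_{\rm op}\le2/\omega$ and $H(Q)=O(K\log^3N)$.

Choose $\eta\to0$ so slowly that $L=\lfloor\eta^3N\rfloor$ satisfies $L\ge\sqrt N$ and $K=o(L^{n-1})$. Let $N_1=\lfloor\eta^2N\rfloor$ and $N_2=\lfloor\eta N\rfloor$. Write $S_e[t]=K^{-1/2}\sum_\mu t_\mu\xi_e^\mu$, and let $Q^{\circ n}$ be the entrywise power.

\begin{lemma}\label{corr}
\begin{enumerate}
\item[(a)] Let $n\ge3$. For an exchangeable pair and vectors $s,t\in[-1,1]^K$ determined by $Q$,
\[
\E S_e[s]S_e[t]=\E\ip st/K+o(1),\qquad \E S_e[s]S'_e[t]=\E s^{\sf T}Q^{\circ n}t/K+o(1).
\]
\item[(b)] Let $n\ge2$. For an exchangeable pair, $\E g_eS'_e=o(1)$.
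\item[(c)] Let $n\ge3$. Suppose a pair agrees on a set $\mathcal P$ of spins, $N_1\le|\mathcal P|\le N/2$, and its law is invariant under permutations preserving $\mathcal P$. If $e\setminus\mathcal P=\{i,i'\}$, then $\E g_eg'_e=\E\Gamma(R_{ii'})+o(1)$.
\end{enumerate}
\end{lemma}

The proof is in appendix~\ref{details}. We use the lemma in an interpolation of Guerra--Toninelli type~\cite{gt}, together with the device of revealing a few variables~\cite{montanari}. Fix $k_0\ge3$. For $t\in[0,1]$ and an integer $s$, let the data consist of
\begin{itemize}
\item $\Psi_0$ at strength $(1-t)a$ and $\Psi_2$ at strength $b$;
\item $\Psi_k$ at strength $taw_k$ for odd $k\le k_0$;
\item the rows $\xi_1,\dots,\xi_s$.
\end{itemize}
Let $H(t,s)$ be the conditional entropy of $\xi$, and $\rho_k(t,s)=\E\|\E(\Psi_k\mid\text{data})\|^2$. For $s<N_2$ we claim
\begin{equation}\label{split}
\rho_0(t,s)\le w_1\rho_1(t,s)+\sum_{k\ge3}w_k\rho_k(t,s+N_1)+o(1).
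\end{equation}
Sets $e$ that meet a revealed spin form a vanishing fraction. For the other sets, part (b) applied to the unrevealed spins gives
\[
\E\sigma_e\sigma'_e=w_1\E S_eS'_e+\E[\E(g_e\mid\text{data})^2]+o(1).
\]
The last expectation is the same for all these $e$, and it can only increase when $N_1$ more rows are revealed. Choose $e$ with exactly $n-2$ spins among the newly revealed ones and apply part (c). This proves~\eqref{split}.

By~\eqref{immse},~\eqref{split} and $\rho_k\le1$,
\[
\frac{\partial_tH(t,s)}{NK}=a\Big[1-\rho_0-\sum_{k=1}^{k_0}w_k(1-\rho_k)\Big]
\ge-a\sum_{k=3}^{k_0}w_k\big[\rho_k(t,s+N_1)-\rho_k(t,s)\big]-o(1).
\]
Averaged over $0\le s<N_2$, the last sum telescopes to at most $N_1/N_2=o(1)$. Revealing $s<N_2$ rows changes the entropy by $o(NK)$. Therefore
\begin{equation}\label{interp}
H(0,0)\le H(1,0)+o(NK).
\end{equation}

\subsection{Information in the remaining observations}

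For a random variable $z\in[0,1]$, let $G_k(z)=\E z^{k/2}\,(\E z^k)^{1/2}$. Define
\[
\Phi(r)=\begin{cases}\frac43\,2^{-1/3}r^2,&0\le r\le2^{-1/3},\\[2pt] 2r^3/(1+r^3),&2^{-1/3}\le r\le1.\end{cases}
\]
Then $\Phi$ is increasing, $\Phi(r)\ge2r^3/(1+r^3)$, and $\Phi(\sqrt y)$ is concave in $y$.

\begin{proposition}\label{ref}
If $Y$ consists of $\Psi_1,\dots,\Psi_{k_0}$ observed at bounded strengths $b_1,\dots,b_{k_0}$, then
\[
\frac{I(\xi;Y)}{NK}\ge\sum_kb_k+\inf_z\Big\{\E\iota(z)-b_1\Phi(\E z)-\sum_{k\ge2}b_kG_k(z)\Big\}-o(1).
\]
\end{proposition}

\begin{proof}
Let $\xi'$ be a posterior sample. Write $Y=X+Z=X'+Z'$, where $X$ and $X'$ are the scaled signals. The pair is exchangeable, $(\xi',Z')$ has the law of $(\xi,Z)$, and
\begin{equation}\label{chain}
H(\xi\mid Y)=H(\xi'\mid\xi,Z)=H(\xi'\mid\xi)-I(\xi';Z\mid\xi).
\end{equation}

\emph{Information about the noise.} This step is an entropic version of a first-moment bound conditioned on typical noise; compare~\cite{pwb}. For any vector $F=F(\xi,\xi')$, the variational formula for relative entropy gives
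\[
\ln2\cdot I(\xi';Z\mid\xi)\ge\E\ip ZF-\tfrac12\E\|F\|^2 .
\]
Split $\Psi_1$ into its $K$ terms indexed by $\mu$. Split each other $\Psi_k$ into its $N$ orthogonal parts indexed by $i$. A bracket $[s]$ will mean that the parts are multiplied by weights in $[-1,1]$. Whatever the weights depend on, $\E|\ip Z{X[s]}|$ is at most the sum of the norms of the parts, which is $O(\sqrt{NK}(\sqrt K+\sqrt N))=o(NK)$. The same holds for $\ip{Z'}{X'[t]}$. Taking $F=X'[t]-X[s]$ and using $Z=Z'+X'-X$, we get
\begin{equation}\label{dv}
\frac{I(\xi';Z\mid\xi)}{NK}\ge\sum_kb_kT_k-o(1),\qquad
T_k=\E\Big[2\ip{\Psi_k'-\Psi_k}{\Psi'_k[t]}-\|\Psi'_k[t]-\Psi_k[s]\|^2\Big].
\end{equation}

For $k\ge2$, put $x_i=\avg_jR_{ij}^k$, $t_i=1/(1+\max(x_i,0))$ and $s_i=t_ix_i$. Then
\begin{equation}\label{tk}
T_k=\E\avg_i\big[2t_i(1-x_i)-t_i^2(1-x_i^2)\big]\ge1-\E\avg_i\sqrt{|x_i|}.
\end{equation}

For $k=1$, let $r_\nu$ be the norm of column $\nu$ of $Q$. Put $t_\nu=1/(1+r_\nu^3)$ and $s=Q^{\circ n}t$, so that $|s_\mu|\le\sum_\nu|Q_{\mu\nu}|^3t_\nu\le1$. With $a_\nu=\sum_\mu|Q_{\mu\nu}|^3$ and $c_\nu=\sum_\mu Q_{\mu\nu}^6$, Lemma~\ref{corr}(a) gives
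\[
T_1+o(1)=\E\big[\avg_\mu(1-s_\mu)^2-\avg_\nu(1-t_\nu)^2\big]\ge\E\avg_\nu\big[2t_\nu(1-a_\nu)-t_\nu^2(1-c_\nu)\big].
\]
Drop the index $\nu$ and write $a=yr^3$ with $0\le y\le1$. H\"older's inequality gives $c\ge y^4r^6$. Since $tr^3\le1/2$,
\[
t(r^6-c)\le4tr^6(1-y)\le2(r^3-a).
\]
So the bracket is at least its value at $(a,c)=(r^3,r^6)$, namely $1-2r^3/(1+r^3)$. Thus a mixture of patterns does no better than a single pattern. By Jensen's inequality,
\begin{equation}\label{t1}
T_1\ge1-\E\Phi(\bar r)-o(1),\qquad \bar r^2=\|Q\|_F^2/K .
\end{equation}

\emph{An order parameter for each spin.} Let $\ell=\lfloor\log K\rfloor$. For $l<\ell$, let $\perp$ denote projection off $V=\mathrm{span}(\tau_1,\dots,\tau_l)$. Adding $\tau_{l+1}$ to $V$ lowers $\|\tau_N^\perp\|^2$ by at least $\ip{\tau_N^\perp}{\tau_{l+1}^\perp}^2/K$. Hence we can fix $l<\ell$ such that $\E\ip{\tau_i^\perp}{\tau_j^\perp}^2\le K^2/\ell$ for all distinct $i,j>l$.

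Put $v_i=Q^{\sf T}\xi_i$, and let $V_i$ be spanned by $V$ and $\xi_iv_i$. Define $z_i\in[0,1]$ so that the projection of $\tau_i$ on $V_i$ has length $z_i\sqrt K$. Then $|R_{ij}|\le z_iz_j$ up to an error of vanishing mean. So~\eqref{tk} gives
\begin{equation}\label{tkz}
T_k\ge1-\E\big[\avg_i z_i^{k/2}\,(\avg_j z_j^k)^{1/2}\big]-o(1).
\end{equation}

Next,
\[
\bar r^2\le\frac1K\sum_{\mu,\nu}Q_{\mu\nu}q_{\mu\nu}=\avg_i\frac{\ip{\tau_i}{\xi_iv_i}}K\le\avg_iz_i\frac{\|v_i\|}{\sqrt K}.
\]
We claim that $\|v_i\|/\sqrt K-\bar r\to0$ in mean. For a uniform $u\in\{\pm1\}^K$ independent of $Q$, the variable $\|Q^{\sf T}u\|^2/K$ has conditional mean $\bar r^2$ and conditional variance at most $8/(\omega^2K)$. The rows $\xi_i$ are independent and exchangeable jointly with $Q$, so $I(\xi_i;Q)\le H(Q)/N$. Marton's inequality, stated in appendix~\ref{details}, couples $\xi_i$ to such a $u$ with $\E\|\xi_i-u\|^2=o(\omega^2K)$. Since $\|Q\|_{\rm op}\le2/\omega$, the claim follows. Thus $\bar r\le\avg_iz_i$ up to an error of vanishing mean, and~\eqref{t1} becomes
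\begin{equation}\label{t1z}
T_1\ge1-\E\Phi(\avg_iz_i)-o(1).
\end{equation}

\emph{Entropy.} For a unit vector $w$ and a uniform $\tau\in\{\pm1\}^K$, we have $\Pr(\ip\tau w\ge z\sqrt K)\le2^{-K\iota(z)}$. This follows from Chernoff's bound and the concavity of $\ln\cosh\sqrt y$. Take a $\gamma$-net of the unit sphere of a given subspace of dimension at most $\ell$. It shows that at most $(3/\gamma)^\ell\,2^{K[1-\iota((1-\gamma)z)]}$ sign vectors have a projection of length at least $z\sqrt K$ on that subspace.

Given $\xi$, describe $\xi'$ by first giving $Q$ and $\tau_1,\dots,\tau_l$, which determine all the $V_i$. Then give each $z_i$ to precision $\gamma$, and finally each $\tau_i$. Letting $\gamma\to0$ slowly,
\[
H(\xi'\mid\xi)\le NK\big[1-\E\avg_i\iota(z_i)+o(1)\big].
\]
Combine this with~\eqref{chain},~\eqref{dv},~\eqref{tkz} and~\eqref{t1z}, and take for $z$ the empirical law of the $z_i$.
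\end{proof}

The weights produced by clipping are such that the infimum is zero.

\begin{lemma}\label{scalar}
Every random variable $z\in[0,1]$ satisfies $w_1\Phi(\E z)+\sum_{k\ge3}w_kG_k(z)\le\E\iota(z)$.
\end{lemma}

This is proved in appendix~\ref{ineq}. We also have $G_2(z)\le\E z^2\le2\E\iota(z)$. Apply Proposition~\ref{ref} with $b_2=b$ and $b_k=aw_k$ otherwise. The expression in braces is at least $(1-a-2b)\E\iota(z)\ge0$. Together with~\eqref{interp}, and since $k_0$ is arbitrary, this proves Proposition~\ref{gauss}.

\subsection{Accuracy on the two sides of the threshold}\label{sides}

Suppose $K\le(1-\epsilon)K_*$, and let $\xi'$ be a posterior sample given $J$. Let $f(p)$ be the information about $\xi$ that remains when each $J_e$ is kept with probability $p$. The thinned noise law has capacity $pC$, so part (i) gives $f(1)-f(1-\epsilon)=o(NK)$. The derivative $f'(p)$ is the sum over $e$ of the information added by $J_e$ to the other kept couplings. By~\eqref{onebit}, and because conditioning on all of $J$ can only lower the mean variance of $\sigma_e$, it is at least $CM(1-\E\sigma_e\sigma_e')$. Hence
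\begin{equation}\label{signs}
\E\sigma_e\sigma'_e\to1 .
\end{equation}
By Lemma~\ref{corr}(b), $\E\sigma_e\sigma'_e=w_1\E S_eS_e'+\E g_eg'_e+o(1)$. Since $\E g_eg_e'\le\E g_e^2\to1-w_1$, we get $\E S_eS'_e\to1$. Finally $\sum_\nu Q_{\mu\nu}^n\le\max_\nu|q_{\mu\nu}|$, so Lemma~\ref{corr}(a) gives $\E m\to1$. This proves part (ii).

Now suppose $K\ge(1+\epsilon)K_*$. It suffices to consider a deterministic decoder. Put $a=K_*/K$ and $b=(1-a)/2$, and let $Y_2$ be an observation of $\Psi_2$ at strength $b$. Proposition~\ref{gauss}, with $J$ in place of $\Psi_0$, and the bound $I(\xi;J)\le aNK$ give $I(\xi;Y_2\mid J)\ge(b-o(1))NK$.

Let $\Lambda$ list, for each $\mu$, the best index $\nu$ and the sign in the definition of $m$. Its entropy is $o(NK)$, so the last bound persists given $(J,\Lambda)$. Let $\xi'$ be a posterior sample given $(J,\Lambda)$. By~\eqref{immse},
\[
I(\xi;Y_2\mid J,\Lambda)\le bNK\big(1-\E\avg_{i,j}R_{ij}^2\big).
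\]
Thus $\avg_{i,j}R_{ij}=\avg_\mu q_{\mu\mu}^2$ tends to zero in mean. The relabeled output is a function of $(J,\Lambda)$, so
\[
(\E m)^2\le\avg_{i,\mu}\E\big[\E(\xi_i^\mu\mid J,\Lambda)^2\big]=\E\avg_\mu q_{\mu\mu}\to0 .
\]
This proves part (iii).\qed

\section{Discussion, applications and outlook}\label{outlook}

Take $n\ge3$ and retain each clipped coupling with probability $p$, where $N^{1-n}\ll p\ll1$. The network then holds $(1+o(1))pM/N$ recoverable patterns, or one bit per retained coupling. If the retained couplings are flipped with a fixed probability $q<1/2$, it holds $1-h(q)$ bits per retained coupling. No rule for setting one-bit couplings does better, although the Hebb rule is local and does not use the noise law. For comparison, under pure dilution the one-step estimate of~\cite{bm} at $K=K_*$ is $\E m\approx\mathrm{erf}\big((1-2\delta)^{n-1}\sqrt{n/\pi}\big)<1$. Below $K_*$, therefore, the errors of the one-step update are due to the readout alone.

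Clipping plays an active role here. Consider unclipped couplings $S_e$ with added Gaussian noise of variance $v\to\infty$, loaded to a fixed fraction of the capacity of that channel, so that $NK\asymp M/v$. Flipping one pattern bit moves the vector $(S_e)$ by a squared distance $4nM/(NK)=O(v)$. Each bit thus keeps a positive entropy even when all the others are known, and by~\eqref{fano} the accuracy stays away from $1$.

Several questions are not settled by our proof. For a fixed noise law, $K_*$ is of order $N^{n-1}$. A diagonal argument from Theorem~\ref{main} shows that the accuracy falls from $1-\epsilon$ to $\epsilon$ between $(1\mp\epsilon)K_*$ once $C>0$ is small enough in terms of $n$ and $\epsilon$, but we do not treat larger $C$. The exponent $1/7$ in Theorem~\ref{exact} comes from union bounds, and we expect that it can be raised. It would also be valuable to know whether a structured choice of the retained couplings permits an efficient decoder near $K_*$.

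\begin{thebibliography}{99}\small
\bibitem{hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA 79, 2554 (1982).
\bibitem{baldi} P. Baldi and S. S. Venkatesh, Phys. Rev. Lett. 58, 913 (1987).
\bibitem{krotov} D. Krotov and J. J. Hopfield, Dense associative memory for pattern recognition, NeurIPS (2016).
\bibitem{mceliece} R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, IEEE Trans. Inf. Theory 33, 461 (1987).
\bibitem{agliari} E. Agliari and G. De Marzo, Tolerance versus synaptic noise in dense associative memories, Eur. Phys. J. Plus 135 (2020).
\bibitem{bm} S. Bhattacharjee and I. Martin, Accuracy and capacity of modern Hopfield networks with synaptic noise, arXiv:2503.00241.
\bibitem{fan} X. Fan and S. P. Mysore, Quantifying information stored in synaptic connections rather than in firing activities of neural networks, arXiv:2411.17692.
\bibitem{goldt} S. Goldt, F. Krzakala, L. Zdeborov\'a and N. Brunel, Bayesian reconstruction of memories stored in neural networks from their connectivity, arXiv:2105.07416.
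\bibitem{lesieur} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborov\'a, Statistical and computational phase transitions in spiked tensor estimation, ISIT (2017).
\bibitem{morsi} R. H. Morsi and A. A. Rahman, Equivalence of fixed-rank and rank-one even-order symmetric tensor factorization, arXiv:2609.06971.
\bibitem{bkr} J. Barbier, J. Ko and A. A. Rahman, A multiscale cavity method for sublinear-rank symmetric matrix factorization, preprint (2024).
\bibitem{gpy} N. Ghadermarzy, Y. Plan and O. Yilmaz, Learning tensors from partial binary measurements, arXiv:1804.00108.
\bibitem{beyond} Tensor decomposition beyond the spectral threshold, arXiv:2612.07768.
\bibitem{cavaliere} A. G. Cavaliere, R. Nagasawa, S. Yokoi, T. Obuchi and H. Yoshino, Graphical model for factorization and completion of relatively high rank tensors by sparse sampling, arXiv:2510.17886.
\bibitem{nwz} J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, arXiv:2007.11138.
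\bibitem{sourlas} N. Sourlas, Nature 339, 693 (1989).
\bibitem{vhk} J. L. van Hemmen and R. K\"uhn, Phys. Rev. Lett. 57, 913 (1986).
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u, IEEE Trans. Inf. Theory 51, 1261 (2005).
\bibitem{gt} F. Guerra and F. L. Toninelli, Commun. Math. Phys. 230, 71 (2002).
\bibitem{montanari} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19, 385 (2008).
\bibitem{pwb} A. Perry, A. S. Wein and A. S. Bandeira, Statistical limits of spiked tensor models, Ann. Inst. H. Poincar\'e Probab. Statist. 56, 230 (2020).
\bibitem{marton} K. Marton, IEEE Trans. Inf. Theory 32, 445 (1986).
\bibitem{tikh} K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, arXiv:1606.03557.
\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press (2014).
\bibitem{hoeffding} W. Hoeffding, J. Amer. Statist. Assoc. 58, 13 (1963).
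\bibitem{wz} A. D. Wyner and J. Ziv, IEEE Trans. Inf. Theory 19, 769 (1973).
\end{thebibliography}

\appendix

\section{Details for the correlations between two samples}\label{details}

We prove Lemma~\ref{corr} from two known results.
\begin{itemize}
\item Marton's inequality~\cite{marton}: a law on $\{\pm1\}^K$ with entropy $K-I$ can be coupled to the uniform law with mean Hamming distance at most $\sqrt{KI\ln2/2}$.
\item Tikhomirov's bound~\cite[Theorem 3]{tikh}: let a $D\times D$ matrix have i.i.d.\ centered isotropic columns whose unit projections have fourth moments at most $B$. For large $D$, with probability at least $1-4/D$, its operator norm is at most $c(B)$ times its largest column norm.
\end{itemize}

\paragraph{Resampling one spin.} Take disjoint sets $\mathcal B$ and $\mathcal J$ of spins, with $|\mathcal B|=L$ and $|\mathcal J|\ge N_1/2$. Let $W$ consist of $Q$ and the rows of $\xi$ and $\xi'$ in $\mathcal B$, so that $H(W)\le3LK$. The rows of $\xi$ are independent, so $\sum_{j\in\mathcal J}I(\xi_j;W)\le H(W)$. Hence some $j\in\mathcal J$ has $I(\xi_j;W)=o(K)$. Applying Marton's inequality given $W$, we obtain a uniform $u\in\{\pm1\}^K$, independent of $W$, with $\E\|\xi_j-u\|^2=o(K)$.

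Let $f$ run over the $D=\binom L{n-1}$ subsets of $\mathcal B$ of size $n-1$; note that $K=o(D)$. Define the $D\times K$ matrices $A=(\xi_f^\mu)$ and $A'=(\xi_f'^\mu)$. Each has i.i.d.\ centered isotropic columns of norm $\sqrt D$. Hypercontractivity~\cite{od} gives the moment condition with $B=9^{n-1}$. Adding columns to make the matrices square, we see that $\|A\|^2,\|A'\|^2=O(D)$ outside an event of probability $8/D$. All quantities averaged below are $O(K)$, so that event contributes $o(1)$.

Put $U[s]=A(su)/\sqrt K$ and $U=Au/\sqrt K$. Then
\begin{equation}\label{resample}
\E\avg_f\big(S_{f\cup j}[s]-U_f[s]\big)^2=o(1),\qquad \E\avg_f\big(g_{f\cup j}-g(U_f)\big)^2=o(1).
\end{equation}
The second estimate follows from the first. A sign can change only if $|U_f|\le\gamma$ or $|S_{f\cup j}-U_f|>\gamma$, and $\Pr(|U_f|\le\gamma)=O(\gamma+K^{-1/2})$.

\paragraph{Part (c).} Take half of $\mathcal B$ inside $\mathcal P$ and half outside, and take $\mathcal J\subset\mathcal P$. Since $\xi_j'=\xi_j$, the estimates~\eqref{resample} also hold for $\xi'$, with $U'=A'u/\sqrt K$. Given $W$, the variables $U_f$ and $U_f'$ are normalized sums of independent signs, with correlation $x=\ip{\xi_f}{\xi_f'}/K$. The central limit theorem and the arcsine formula for Gaussian signs give
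\begin{equation}\label{clt}
\E\big(g(U_f)g(U'_f)\mid W\big)=\Gamma(x)+o(1),
\end{equation}
uniformly in $x$. A fraction of the sets $f$ bounded away from zero have exactly two spins $i,i'$ outside $\mathcal P$, and for these $x=R_{ii'}$. Average over them and use the symmetry.

\paragraph{Part (b).} By exchangeability and~\eqref{resample},
\[
|\E g_eS_e'|\le\E\|A'^{\sf T}g(U)\|/D+o(1).
\]
Let $\hat g(E)$, for $E\subset\{1,\dots,K\}$, be the Fourier coefficients of $y\mapsto g(\sum_\mu y_\mu/\sqrt K)$. Averaging over $u$ gives
\[
\frac{\E\|A'^{\sf T}g(U)\|^2}{D^2}=\avg_{f,f'}\E\Big[\ip{\xi'_f}{\xi'_{f'}}\sum_E\hat g(E)^2\prod_{\mu\in E}\xi_f^\mu\xi_{f'}^\mu\Big]
\le O\Big(\frac KD\Big)+\Big(K\sum_E\hat g(E)^4\Big)^{1/2}.
\]
Here we used Cauchy--Schwarz and the fact that $\xi_f\xi_{f'}$ and $\xi'_f\xi'_{f'}$ are each uniform when $f\ne f'$.

Put $\gamma_k=\sum_{|E|=k}\hat g(E)^2$. By symmetry, $\sum_E\hat g(E)^4=\sum_k\gamma_k^2/\binom Kk$. The coefficients of the empty and full sets are bounded by probabilities of ties, so $\gamma_0,\gamma_K=O(1/K)$. The central limit theorem gives $\gamma_1\to0$ and $\sum_k\gamma_kx^k\to\Gamma(x)$ on $[0,1]$. Since $\Gamma$ is continuous at $1$, this forces $\gamma_{K-1}\to0$. The other levels contribute $O(K^{-2})$. Hence $K\sum_E\hat g(E)^4\to0$.

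\paragraph{Part (a).} The first formula follows from~\eqref{resample}, because $\E(U_f[s]U_f[t]\mid W)=\ip st/K$. For the second, put $\kappa=A^{\sf T}A'/D$. Since $Q$ is invariant under permutations of the spins,
\[
\E S_e[s]S'_e[t]=\E(s\xi_j)^{\sf T}\kappa\,(t\xi_j')/K .
\]
Suppose we replace $\kappa$ by $Q^{\circ(n-1)}$. Exchangeability then lets us replace $\xi_j^\mu\xi_j'^\nu$ by $q_{\mu\nu}$, which gives the claimed value up to a factor $1/(1-\omega)$.

It remains to bound the effect of $\Delta=\kappa-Q^{\circ(n-1)}$. This matrix is determined by $W$. It has operator norm $O(1)$ outside the exceptional event, because the absolute row and column sums of $Q^{\circ(n-1)}$ are at most $1$. The error is at most $\|\Delta^{\sf T}(s\xi_j)\|/\sqrt K$. Replacing $\xi_j$ by $u$, we see that it suffices to show $\|\Delta\|_F^2=o(K)$ with probability tending to $1$.

Let $p_{\mu\nu}$ be the overlap of $\xi^\mu$ and $\xi'^\nu$ on $\mathcal B$. By exchangeability and Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, $\max|p_{\mu\nu}-q_{\mu\nu}|\le L^{-1/3}$ with probability tending to $1$. For $L$ signs with mean $p$, the mean $\kappa_k$ of their $k$-fold products obeys $(L-k)\kappa_{k+1}=Lp\kappa_k-k\kappa_{k-1}$. Therefore
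\[
\kappa_{\mu\nu}=p_{\mu\nu}^{n-1}+O(1/L),\qquad \kappa_{\mu\nu}^2=O\big(p_{\mu\nu}^{2n-2}+L^{1-n}\big).
\]
On the support of $Q$, each column contributes $O(\omega^2+\omega^{-2}L^{-2/3})=o(1)$ to $\|\Delta\|_F^2$.

Off the support, on the event $\mathcal O$, we have $|p_{\mu\nu}|\le2\omega$. Fix $x\in\{\pm1\}^{\mathcal B}$ and let $p_\mu$ be its overlap with $\xi^\mu$. The variables $y_\mu=p_\mu^{2n-2}\mathbf 1\{|p_\mu|\le2\omega\}$ are independent. With $\lambda=L(2\omega)^{4-2n}/4$ we have $\lambda y_\mu\le Lp_\mu^2/4$, so
\[
\E e^{\lambda y_\mu}\le1+\lambda\E\big[p_\mu^{2n-2}e^{Lp_\mu^2/4}\big]=1+O(\lambda L^{1-n}).
\]
Hence $\sum_\mu y_\mu\le O(KL^{1-n})+L/\lambda$ except with probability $e^{-L}$. This bound is $o(1)$ because $n\ge3$. A union bound over the $2^L$ choices of $x$ covers every column of $\xi'$.\qed

\section{The scalar inequality}\label{ineq}

We prove Lemma~\ref{scalar}. Let $a_k=w_k/w_1$ be the Taylor coefficients of $\arcsin$, and put
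\[
B(u)=\frac\pi2\iota(u)-\arcsin u+u,\qquad V=\frac12\sum_{k\ge3}a_k\Var(z^{k/2}),\qquad r=\E z.
\]
By the inequality of arithmetic and geometric means, $G_k(z)\le\E z^k-\frac12\Var(z^{k/2})$. So it suffices to show that $\Phi(r)\le\E B(z)+V$.

\paragraph{A lower bound on $B$.} Let $\beta=1.08$. We claim that $B(u)\ge b(u):=\min(\beta u^2,1)$ on $[0,1]$.

The function $(\arcsin u-u-u^3/6)/u^5$ is increasing, and is below $0.1281$ at $u=0.8$. Using three terms of the series for $\iota$, we find on $(0,0.8]$ that
\[
\frac{B(u)}{u^2}\ge1.133-\frac u6+u^2(0.1888-0.1281u+0.0755u^2)\ge1.133-\frac u6+0.134u^2>1.081 .
\]
On $[0.8,1)$ we have $B''=\big(\frac{\pi}{2\ln2}-y\big)(1+y^2)$ with $y=u/\sqrt{1-u^2}\ge4/3$. This is decreasing, so $B'$ is concave there. Also $B'(0.8)>1.82>1.6\beta$. Thus both $B$ and $B-\beta u^2$ first increase and then decrease on $[0.8,1]$, and their minima on subintervals lie at endpoints. The claim follows from $B(0.96)>1.02>\beta(0.96)^2$ and $B(1)=1$.

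\paragraph{Averaging.} For $c\in\{0,0.29\}$, let $d=\sqrt{(\beta-1)/(\beta+c)}$. If $0\le u_0\le1-d$, then
\[
b(u)+cu^2\ge(\beta+c)(2u_0u-u_0^2)\qquad(0\le u\le1).
\]
This is clear where $b(u)=\beta u^2$. Elsewhere the difference is at least $(\beta+c)(u-1+d)^2-\beta u^2+1$, which decreases to $0$ at $u=1$. Taking $u_0=\min(r,1-d)$ gives
\begin{equation}\label{envelope}
\E b(z)+c\Var z\ge\begin{cases}\beta r^2,&r\le1-d,\\ 1-\lambda_c(1-r)-c(1-r)^2,&r\ge1-d.\end{cases}
\end{equation}
Here $\lambda_c=2\beta-2\sqrt{(\beta-1)(\beta+c)}$, so that $\lambda_0<1.573$ and $\lambda_{0.29}<1.5$. For $r\ge2^{-1/3}$ we have $\Phi(r)=1-(1-r)F(r)$, where
\[
F(r)=\frac{1+r+r^2}{1+r^3}=\frac32+(1-r)\frac{3r^2+r-1}{2(1+r^3)}
\]
is decreasing on that range.

\paragraph{The case $r\le0.88$.} Use~\eqref{envelope} with $c=0$. For $r\le1-d$, we have $\Phi(r)\le1.06r^2\le\beta r^2$. For $2^{-1/3}\le r\le0.88$, we have $F(r)\ge F(0.88)>1.578>\lambda_0$. Between these ranges $\Phi$ is convex and the lower bound is linear, so the inequality holds there too.

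\paragraph{The case $r\ge0.88$.} Let $\hat z=\max(z,1/2)$ and $\hat r=\E\hat z\ge r$. By convexity, the slope of $u^{k/2}$ between $\hat z$ and $\hat r$ is at least $s_k=(0.88^{k/2}-0.5^{k/2})/0.38$. So the covariance of $\hat z^{k/2}$ and $\hat z$ is at least $s_k\Var\hat z$, and
\[
\Var(z^{k/2})\ge\Var(\hat z^{k/2})\ge s_k^2\Var\hat z .
\]
For $k=3,5,7,9,11$, the numbers $a_ks_k^2$ exceed $0.257$, $0.156$, $0.093$, $0.056$, $0.034$. Hence $V\ge0.29\Var\hat z$.

Since $F(\hat r)\ge\frac32+\frac12(1-\hat r)$, the bound~\eqref{envelope} for $\hat z$ with $c=0.29$ gives $\E b(\hat z)+V\ge\Phi(\hat r)$. Finally, $\E b(\hat z)-\E b(z)\le\beta(\hat r-r)$, whereas $\Phi(\hat r)-\Phi(r)\ge\frac32(\hat r-r)$. Thus $\E b(z)+V\ge\Phi(r)$.\qed

\section{Details for perfect retrieval}\label{perfect}

We prove Theorem~\ref{exact} by counting the coupling vectors that lie close to the true one. Note that $N^{-1/3}\le K^{-7/3}$. The letter $c$ denotes positive constants.

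Let $p(d)$ be the probability that flipping $d$ given entries of a uniform vector in $\{\pm1\}^K$ changes the sign of its sum. This happens when the flipped entries have a larger absolute sum than the others. The usual binomial estimates give $p(d)\ge c\sqrt{d/K}$. The central limit theorem gives $p(d)=\frac2\pi\arcsin\sqrt{d/K}+o(1)$ uniformly. Now $h(x)=o(\sqrt x)$ as $x\to0$, and $h(x)\le x\log_2(e/x)\le1.76\sqrt x$, while $2.8\cdot\frac2\pi>1.78$. Hence, for any $d_0=o(K)$,
\begin{equation}\label{sums}
\sum_{d=1}^K\binom Kd2^{-2.8Kp(d)}+\sum_{d=1}^{d_0}\binom Kd2^{-0.01Kp(d)}\le2^{-c\sqrt K}=o(1/N).
\end{equation}

The Fourier coefficients of majority are explicit~\cite[Section 5.3]{od}. Those of degree $1$ equal a number $\lambda\asymp K^{-1/2}$, that of degree $K$ equals $\varepsilon_0\lambda$, and all others are $O(K^{-3/2})$. With $\varepsilon_\mu=1$ for $\mu\ge1$, write
\[
\sigma_e=\lambda\sum_{\mu=0}^K\varepsilon_\mu\xi_e^\mu+r_e .
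\]

\paragraph{Typical arrays.} Here $f$ runs over all sets of $n-1$ spins. Call $\xi$ \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] For all $u,u'\in\{\pm1\}^K$ and all $y$, the frequencies over $f$ of the events $\sgn\ip{\xi_f}u\ne\sgn\ip{\xi_f}{u'}$ and $|\ip{\xi_f}u|\le y$ are within $N^{-1/3}$ of their expectations. The same holds when any one pattern is replaced by $\xi^0$.
\item[(T2)] Distinct members of $\xi^0,\dots,\xi^K$ have overlaps at most $N^{-1/3}$ in absolute value.
\item[(T3)] $|\avg_{e\ni i}r_e\xi_e^\mu|\le N^{-1/3}$ for all $i$ and all $0\le\mu\le K$.
\item[(T4)] The matrix $(r_{f\cup i})_{i,f}$, with zero entries when $i\in f$, has squared operator norm at most $K^{-5/4}N\binom N{n-1}$.
\end{enumerate}
These hold with probability tending to $1$. For (T1)--(T3), use a union bound and Hoeffding's inequality~\cite{hoeffding}: a $U$-statistic of fixed order in $N$ independent samples, with kernel bounded by $B$, deviates from its mean by $t$ with probability at most $2e^{-cNt^2/B^2}$. For (T4), the expected sum of fourth powers of the normalized singular values is $\sum_E\hat r(E)^4+O(1/N)=O(K^{-3})$. The first term comes from disjoint $i,i',f,f'$ and the second from all other choices. Markov's inequality then applies.

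Fix a typical $\xi$. Let $x$ be a state with overlaps $q_0,\dots,q_K$ with $\xi^0,\dots,\xi^K$. Then $\sum_\mu q_\mu^2\le1+K^{-4/3}$ by (T2), and
\begin{equation}\label{spikes}
\lambda^{-1}\avg_e\sigma_ex_e=\sum_{\mu=0}^K\varepsilon_\mu q_\mu^n+O(K/N)+\mathcal R(x),\qquad \mathcal R(x)=\lambda^{-1}\avg_er_ex_e .
\end{equation}
By (T4), the multilinear form associated with $\mathcal R$ is $O(K^{-1/8})$ on vectors of length $\sqrt N$. So $\mathcal R(x)=o(1)$. If $x$ differs from $\pm\xi^\mu$ in a fraction $t$ of the spins, expand around $\pm\xi^\mu$. Bounding the constant and linear terms by (T3), and the others by (T4), gives
\begin{equation}\label{local}
\mathcal R(x)=O(K^{-11/6})+o(t).
\end{equation}

For another typical array $\zeta$, let $\phi$ be the fraction of sets $e$ with $\sigma_e(\zeta)\ne\sigma_e(\xi)$. We claim that for any $\phi_0=o(1)$,
\begin{equation}\label{count}
\sum2^{-NK\phi}=o(1),
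\end{equation}
where the sum is over the distinct vectors $\sigma(\zeta)$ with $\zeta$ typical and $0<\phi\le\phi_0$. In proving this we may permute the patterns of $\zeta$, and flip their signs if $n$ is even. By (T2) and (T3),
\begin{equation}\label{self}
\lambda^{-1}\avg_e\sigma_e(\zeta)\zeta_e^\nu=1+O(K^{-11/6}).
\end{equation}

\paragraph{The range $\phi\le K^3/N$.} By~\eqref{self}, the left side of~\eqref{spikes} is $1+O(K^{-11/6})$ at $x=\zeta^\nu$. So there is one $\mu$ with $\varepsilon_\mu q_\mu^n=1-o(1)$. Write $|q_\mu|=1-2t$. Then~\eqref{local} gives
\[
1-O(K^{-11/6})\le(1-2t)^n+(4t+K^{-4/3})^{3/2}+o(t),
\]
and hence $t=O(K^{-11/6})$. Different $\nu$ give different $\mu$, by (T2) for $\zeta$.

The signed patterns found in this way form an array $\tilde\xi$. By the identity preceding Theorem~\ref{exact}, $\sigma(\tilde\xi)=\sigma(\xi)$. After relabeling there are at most $K+1$ choices for $\tilde\xi$, and $\zeta$ differs from it in a fraction $O(K^{-5/6})$ of the rows.

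Let $d_i$ be the Hamming distance between $\zeta_i$ and $\tilde\xi_i$. Count the disagreements on sets $e$ that contain exactly one altered spin. By (T1), and since $K^{-5/6}=o(p(d))$ for $d\ge1$,
\begin{equation}\label{rows}
NK\phi\ge(n-o(1))K\sum_ip(d_i)\ge2.8K\sum_ip(d_i).
\end{equation}
By~\eqref{sums}, this range contributes at most $(K+1)[(1+2^{-c\sqrt K})^N-1]=o(1)$ to~\eqref{count}. The bound~\eqref{rows} also shows that $\phi=0$ forces $\zeta=\tilde\xi$.

\paragraph{The range $K^3/N<\phi\le\phi_0$.} By (T2), $\avg_eS_e(\zeta)^2=1+o(1)$. Cauchy--Schwarz and~\eqref{self} then show that the left side of~\eqref{spikes}, averaged over $x=\zeta^\nu$, is $1-o(1)$. So we can relabel $\zeta$ so that its overlaps $q_{\mu\nu}$ with $\xi^1,\dots,\xi^K$ satisfy $\avg_\mu q_{\mu\mu}=1-o(1)$. It follows that $\sum_{\mu\ne\nu}|q_{\mu\nu}|^{n-1}\le\sum_{\mu\neq\nu}q_{\mu\nu}^2=o(K)$. Expanding the square gives $\avg_f\ip{\xi_f-\zeta_f}u^2=o(K)$, uniformly over sign vectors $u$.

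Let $\phi_i$ be the fraction of disagreements among the sets containing $i$, so that $\avg_i\phi_i=\phi$. The last estimate and (T1) give
\[
\big|\phi_i-p(\mathrm{dist}(\zeta_i,\xi_i))\big|\le\gamma
\]
for some $\gamma=o(1)$ that does not depend on $\zeta$ or $i$. Choose $\beta\to0$ with $\gamma=o(\beta)$ and $\phi_0=o(\beta^2)$. Call $i$ \emph{heavy} if $\phi_i>\beta$, and \emph{light} otherwise.

For a heavy spin, let $d_i=\mathrm{dist}(\zeta_i,\xi_i)$, which is at least $1$. Heavy spins form a fraction at most $\phi_0/\beta=o(\beta)$. Counting the sets with exactly one heavy spin gives
\[
NK\phi\ge(n-o(1))K\sum_{\rm heavy}p(d_i).
\]

Light spins need a better center than $\xi_i$. Let $\phi_i(u)$ be the frequency over $f$ of the event that $i\notin f$ and $\sgn\ip{\zeta_f}u\ne\sigma_{f\cup i}(\xi)$. By Hoeffding's inequality, some list of $O(K^{5/2})$ sets $f$ reproduces all these $N2^K$ frequencies to within $K^{-3/4}$. The list and its vectors $\zeta_f$ take $O(K^{7/2})$ bits to describe. Given $\xi$, they determine for each $i$ a vector $u_i^*$ that minimizes the sampled frequency.

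For a light spin, let $d_i=\mathrm{dist}(\zeta_i,u_i^*)$. The triangle inequality and (T1) for $\zeta$ give $p(d_i)\le2\phi_i+O(K^{-3/4})$. Since $p(d_i)$ is either zero or at least $cK^{-1/2}$, we get $p(d_i)\le3\phi_i$. In particular $d_i=O(\beta^2K)$.

Splitting $NK\phi$ in the proportions $0.95$, $0.03$ and $0.02$, we obtain
\[
NK\phi\ge2.8K\sum_{\rm heavy}p(d_i)+0.01K\sum_{\rm light}p(d_i)+0.02K^4 .
\]
Sum over the list, and then over the type and the row of each spin. By~\eqref{sums}, this range contributes at most $2^{O(K^{7/2})-0.02K^4}(1+2^{-c\sqrt K})^N=o(1)$. This proves~\eqref{count}.

\paragraph{The decoder.} By~\eqref{signs}, there is a $\phi_0=o(1)$ such that, with probability tending to $1$, the clipped couplings of a posterior sample are within relative distance $\phi_0/2$ of $\sigma(\xi)$. Among the typical arrays whose clipped couplings lie within $\phi_0/2$ of that sample's, choose the most likely one, $\zeta$.

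By the Bhattacharyya bound, a fixed vector at distance $\phi M$ from $\sigma(\xi)$ is at least as likely as $\sigma(\xi)$ with probability at most $(\E\sqrt{1-\theta^2})^{\phi M}$. Comparing derivatives shows that $\sqrt{1-\theta^2}\le1-\iota(\theta)\ln2$. So this probability is at most $2^{-CM\phi}\le2^{-NK\phi}$. By~\eqref{count}, $\sigma(\zeta)=\sigma(\xi)$ with probability tending to $1$. In that case $\zeta$ consists, up to signs, of $K$ of the vectors $\xi^0,\dots,\xi^K$. Their product is the remaining one, up to sign.\qed

\section{Results for the classic Hopfield network}\label{classic}

We prove Theorem~\ref{pair}. For any random sign $\sigma$, we have $I(\sigma;P\sigma)\le C\,H(\sigma)$. This follows from Mrs.\ Gerber's lemma~\cite{wz}, which says that the output entropy of a binary symmetric channel is a convex function of the input entropy. Exchanging coordinates one at a time, we may therefore assume pure dilution with retention probability $C\le1.001NK/M$. Changing this probability to $p=NK/M=o(1)$ lowers the information by at most $0.001NK$.

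For $t\in[0,1]$, retain couplings with probability $(1-t)p$, and also observe $\sqrt{t\gamma}\,\xi+Z$ with $\gamma=1/4$. Let $I(t)$ be the information in natural units, let $\xi'$ be a posterior sample, and put $q=\E\avg_\mu q_{\mu\mu}$. Since $\E g_eg_e'\ge0$, Lemma~\ref{corr}(b) gives
\[
\E\sigma_e\sigma'_e\ge\frac2\pi\E S_eS_e'-o(1)=\frac2{\pi K}\sum_{\mu,\nu}\frac{N\E q_{\mu\nu}^2-1}{N-1}-o(1)\ge\frac2\pi q^2-o(1).
\]
A sign with mean $y$ has entropy at most $\ln2-y^2/2$. Omitting coordinate $e$ from the data changes $\E\sigma_e\sigma'_e$ by at most $p$. So the entropy of $\sigma_e$ given the other data is at most $\ln2-q^2/\pi+o(1)$. Therefore
\[
\frac{I'(t)}{NK}\ge-\ln2+\frac{q^2}\pi+\frac{\gamma(1-q)}2-o(1)\ge-\ln2+\frac\gamma2-\frac{\pi\gamma^2}{16}-o(1).
\]
Since $I(1)\le\frac12NK\ln(1+\gamma)$, we get $I(0)\le NK(\ln2-0.00115+o(1))$. In bits this is at most $0.9984NK$ for large $N$. Adding back $0.001NK$ leaves $H(\xi\mid J)\ge NK/2000$, and~\eqref{fano} completes the proof.\qed

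\end{document}
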